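\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ak}{\mathfrak a}
\newcommand{\bk}{\mathfrak b}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Imb}{\mathrm{Imb}}

\begin{document}

\title{How large must a market maker be?\\ A logarithmic threshold in an imbalance-driven order book}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the order book model of Baradel, Bouchard, Evangelista and Mounjid \cite{BBEM}, the side of a market order depends on the imbalance of the best queues, which a market maker can shift with her own orders. We ask how large she must be to take over the book in this way. We consider a risk-neutral market maker with inventory limit $I^*$, queues that are regenerated at size $L$, and an outside flow of unit orders, without cancellations, in which market orders outnumber limit orders. As $L\to\infty$ with $I^*=o(L)$, her optimal long-run gain per incoming order passes from zero to an explicit positive constant when $I^*$ crosses a threshold. The threshold is of order $\sqrt L$ if the flow ignores the imbalance. It is of order $\log L$ under the affine imbalance rule of \cite{BBEM}, however small its positive slope. If she may add to her resting orders, or if the slope is small enough, we obtain the exact constant in the threshold and the exact power of $L$ at which her gain decays below it. This power is not the same in the two-tick book of \cite{BBEM} as in a book with constant spread.
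\end{abstract}

\section{Introduction}

Order book models of Queue-Reactive type \cite{HLR,LMR} let the incoming flow depend on the sizes of the queues. When such a model is used to design a trading strategy, the agent's orders are part of these queues, so she acts on the flow that she receives. Anyone who optimizes or simulates in the model needs to know when this feedback matters. The natural guess is that it can be neglected when the agent is small compared to the depth of the book.

Baradel, Bouchard, Evangelista and Mounjid \cite{BBEM} formulate a market making problem that includes the feedback. They characterize its value function and give a convergent numerical scheme. In their experiments, the optimal market maker sometimes posts bids while she is long, in order to attract buyers to her asks. They note that her behavior can come close to price manipulation if she is big enough relative to the market \cite[Section 3.6]{BBEM}. They do not quantify this size.

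Our aim is to find how far this observation can be pushed. We prove a lower bound on the size that she needs to collect a non-vanishing part of the flow, and we construct strategies that match it. In the family of priors that we study, the natural guess is wrong by an exponential margin.

We keep the rule of \cite{BBEM} that a market order is a buy with probability $(1+a\,\Imb)/2$, where $\Imb$ is the imbalance of the best queues; their calibration has $a=0.7$. Outside orders have unit size and are never cancelled. Each is a bid limit order with probability $r<1/4$, an ask limit order with probability $r$, and a market order otherwise. An emptied queue is regenerated with $L$ units. Let $\Lambda$ be the optimal long-run expected gain per outside order of a market maker with inventory limit $I^*=o(L)$. We show that $\Lambda$ passes from $0$ to an explicit ceiling $\bar\Lambda$ at $I^*\asymp\sqrt L$ if $a=0$, and at $I^*\asymp\log L$ if $a>0$. This holds under the restriction of \cite{BBEM} that she has at most one resting order on each side.

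If this restriction is lifted, or if $a>0$ is small enough, the result is exact. Put
$$
\alpha:=a(1-2r),\qquad c^*:=\log\frac{1+\alpha}{1-\alpha},\qquad \nu:=\frac12+\frac{\alpha}{1-4r},
$$
and let $c^*I^*/\log L\to\xi\in(0,\infty)$. Then $\Lambda\to\bar\Lambda$ for $\xi>1$, while for $\xi\le1$
\begin{equation}\label{eq:intro}
-\frac{\log\Lambda}{\log L}\longrightarrow
\begin{cases}
1-\xi&\text{in the two-tick book of \cite{BBEM}},\\
\min\{1,\,(1+\nu)(1-\xi)\}&\text{in the constant-spread book of \cite{CdL}}.
\end{cases}
\end{equation}

The strategy behind these results is the one seen in \cite{BBEM}, carried to its end. The market maker first makes both queues thin, or waits for an occasion to do so. She then controls the imbalance and uses it to pull her inventory back to zero. In this way she keeps the price constant, and earns the spread, for about $e^{c^*I^*}$ orders. When she fails, a deep queue appears, and returning to a thin book costs her an amount of time or money of order $L$. Much of our work is to show that no combination of limit orders, cancellations, aggressive orders and orders inside the spread does better.

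Our priors are a deep-book version of the one in \cite{BBEM} and do not include its calibration, in which market orders are proportional to the queues and a queue regenerated at the same price is small. Our upper bounds on the gain apply to every level of risk aversion. The lower bounds are for a risk-neutral agent.

\vspace{2mm}

Two lines of earlier work are close to ours. The first concerns the manipulation of the imbalance. Cartea, Jaimungal and Wang \cite{CJW} compute an optimal spoofing strategy for a seller, and Cartea, Chang and Garc\'ia-Arenas \cite{CCG} give conditions under which a market making algorithm learns to manipulate the book. In the one-period model of Tao et al.~\cite{TDLD}, spoofing is favored when the agent is large relative to the depth. The second line studies market makers in Markovian books, see Kelly and Yudovina \cite{KY}. The result closest to ours is that of Per\v{z}ina and Swart \cite{PS}, who find the posting rate above which market makers freeze the price in the Stigler--Luckock model. Their market makers follow a fixed rule and have no inventory limit. We know of no earlier result that locates a threshold in the inventory limit as a function of the depth.

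We also borrow several ideas. The view of a market maker's failure as a ruin problem goes back to Garman \cite{Garman}. Our process $W$ is the order flow imbalance of Cont, Kukanov and Stoikov \cite{CKS}, and exponential drift estimates are classical, see Hajek \cite{Hajek}. Without the market maker, and in the limiting case $r=0$, $a=1$, our two queues form the OK Corral urn of Williams and McIlroy \cite{WM}, see also Kingman \cite{Kingman}. The exponent $\nu$ comes from the corresponding scaling.

\vspace{2mm}

Section \ref{sec:model} describes the model and two pathwise properties on which the proofs rest. Section \ref{sec:upper} bounds the gain of an arbitrary strategy. In Section \ref{sec:hold}, we construct the strategy that holds the price and deduce the thresholds. The exponents \eqref{eq:intro} are obtained in Section \ref{sec:below}.

\section{The order book and the market maker's problem}\label{sec:model}

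\subsection{Order flow and regeneration of the queues}

The tick size is $1$. We only model the best bid and ask queues, of sizes $q^\bk,q^\ak\ge1$, which are served in order of arrival. We set
$$
\Imb:=\frac{q^\bk-q^\ak}{q^\bk+q^\ak}.
$$
The orders of the other participants are called \emph{events}. They have unit size and are never cancelled. Fix $r\in(0,1/4)$ and $a\in[0,1]$. The \emph{kinds} of the events are independent: a limit order at the bid or at the ask, with probability $r$ each, or a market order, with probability $1-2r$. Given all the kinds and the past, a market order hits the ask with probability $(1+a\,\Imb)/2$, and the bid otherwise. We shall use the constants
\begin{equation}\label{eq:constants}
m:=1-4r,\qquad \alpha:=a(1-2r),\qquad c^*:=\log\frac{1+\alpha}{1-\alpha},\qquad \nu:=\frac12+\frac\alpha m .
\end{equation}

A \emph{regenerated} queue consists of $L$ units that belong to the other participants. We consider two mechanisms, indexed by the maximal spread $\bar s$.
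\begin{itemize}
\item The \emph{two-tick book} ($\bar s=2$) is that of \cite[Section 2]{BBEM}. Fix $\pi\in(0,1)$. With probability $1-\pi$, an emptied queue is regenerated at the same price. With probability $\pi$, it is regenerated one tick further out. In the latter case, if the spread was already $2$, the opposite price follows by one tick and its queue is regenerated as well. When the spread is $2$, the market maker may post at the mid-price. Her order then forms the new best queue on its side.
\item The \emph{one-tick book} ($\bar s=1$) is that of \cite{CdL}. The spread is always $1$. When the ask (resp.\ bid) queue is emptied, both prices move up (resp.\ down) by one tick and both queues are regenerated.
\end{itemize}
A queue that is replaced is forgotten, together with any order that the market maker had in it.

\subsection{Strategies and long-run gain}

Between two events, the market maker may send several orders, one after the other and on the basis of the past. An order is a limit order of any size, a total or partial cancellation, or an aggressive order of one unit.\footnote{Larger aggressive orders and orders on both sides are split. As in \cite{BBEM}, an aggressive order that meets one of her own units amounts to a cancellation.} We denote by $i$ her inventory and by $n^\bk,n^\ak$ the numbers of units that she has in the queues. As in the state space of \cite[Section 3.2]{BBEM}, the inventory must remain in $[-I^*,I^*]$ even if her orders are executed:
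\begin{equation}\label{eq:constraint}
i+n^\bk\le I^*,\qquad i-n^\ak\ge-I^*,
\end{equation}
where $I^*\ge1$ is an integer.

We write $\Cc_\infty$ for the set of these strategies, possibly randomized, that use a bounded number of orders on each finite horizon. In the subset $\Cc_1$, she may post on a side only when she has no order there. This is the restriction imposed in \cite[Section 3.1]{BBEM}. In this case, we call her order a \emph{block}.

The book starts with a spread of $1$, two regenerated queues and $i=0$. Let $G$ be her cash plus her inventory valued at the mid-price, with $G=0$ initially. For either class of strategies, let ${\rm v}(n)$ be the supremum of $\E[G]$ after $n$ events and the orders that follow them. We study
$$
\Lambda:=\limsup_{n\to\infty}\frac{{\rm v}(n)}n,\qquad\text{and we set}\qquad \bar\Lambda:=\frac{\bar s\,m}2 .
$$
Below, $C$ is a constant that may change from line to line. It depends on $(r,a,\pi)$ and on the auxiliary exponents fixed in a proof, but never on $L$, $I^*$ or the strategy.

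\begin{Remark}\label{rem:link}
In \cite{BBEM}, time is continuous and the criterion is the exponential utility of the liquidation value at a horizon $T$, with a fee per order and a cap on the number of orders. Let the events arrive at the jump times of a unit Poisson process. Given these times, a continuous-time control is a strategy in our sense, and the liquidation value differs from $G$ by a bounded amount. By Jensen's inequality, our upper bounds on $\Lambda$ therefore bound the certainty equivalent per unit of time as $T\to\infty$, for every risk aversion, fee and cap. Conversely, the strategies that we construct do not depend on the horizon, and can be played in continuous time, with an arbitrarily small error, by sending successive orders at short intervals. Our lower bounds thus concern the risk-neutral version of that problem, without fee or cap.
\end{Remark}

\begin{Remark}\label{rem:rounds}
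Our strategies are played in rounds. Up to a translation of prices, each round starts in one of finitely many configurations, which determines how it is played. It contains at least one event, and an integrable number of events and orders. Each of these changes $G$ by at most $1+I^*$. By the renewal-reward theorem for finite Markov renewal processes, $\Lambda$ is then at least the smallest ratio of the expected gain of a round to its expected number of events. The number of orders can be made bounded by truncation and dominated convergence.
\end{Remark}

\subsection{Dimension reduction}

An \emph{episode} is a sequence of events and orders during which no queue is replaced. It ends when a queue is emptied, just before its regeneration, or just before an order is posted inside the spread.

Let $x^\bk:=q^\bk-n^\bk$ and $x^\ak:=q^\ak-n^\ak$ be the numbers of \emph{outside units} in the queues, and set
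$$
X:=x^\bk+x^\ak,\qquad W:=x^\bk-x^\ak-i .
$$
Let $\Pi$ be the number of units that the market maker has traded passively, minus the number that she has traded aggressively. Let $Y$ be the number of limit orders minus the number of market orders among the events so far. Whatever the strategy, $Y$ is a random walk with steps $\pm1$ of mean $-m$.

\begin{Lemma}\label{lem:reduction}
The following holds within an episode with spread $s$.
\begin{enumerate}[\rm (i)]
\item The increments satisfy $\Delta G=\frac s2\Delta\Pi$ and $\Delta\Pi=\Delta X-\Delta Y$.
\item The orders of the market maker do not change $W$. At each event, $W$ moves by $\pm1$ with conditional mean $\alpha\,\Imb$. Moreover,
\begin{equation}\label{eq:imb}
\Imb=\frac{W+u}{X+n^\bk+n^\ak}\quad\text{with }|u|\le I^*,\qquad n^\bk+n^\ak\le2I^*,\qquad |W|\le X+I^* .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
A passive trade earns $s/2$ and an aggressive one costs $s/2$. The increment of $(\Pi,X,Y)$ is $(0,1,1)$ for an outside limit order, $(0,-1,-1)$ or $(1,0,-1)$ for a market order, and $(-1,-1,0)$ for an aggressive trade of the market maker. This gives (i). A bid limit order or a buy market order raises $W$ by one, whoever is executed, and the other events lower it by one. An aggressive trade changes $x^\bk-x^\ak$ and $i$ by the same amount. Finally, \eqref{eq:imb} holds with $u:=i+n^\bk-n^\ak$, by \eqref{eq:constraint}.
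\end{proof}

In particular, the drift of $W$ cannot point towards $0$ once $|W|\ge I^*$. The next lemma expresses the cost of waiting in a long queue.

\begin{Lemma}\label{lem:fifo}
Let $X_0$ be the value of $X$ at some point of an episode. As long as the episode lasts and at most $X_0/2$ further events have occurred, $\Pi$ has increased by at most $4I^*$.
\end{Lemma}

\begin{proof}
Let $x^\bk,n^\bk,i$ be the values at the initial point. By symmetry, assume that $x^\bk\ge X_0/2$. From then on, let $F$ be the number of her passive purchases, $A$ the number of her aggressive sales, and $M\le x^\bk$ the number of sell market orders. If $F>n^\bk$, a unit posted after the initial point has been executed. The $x^\bk$ outside units were ahead of it, so $M+A\ge x^\bk+F$, and $F-A\le0$. In all cases, $F-A\le n^\bk$.

If $F'$ and $A'$ are the corresponding quantities at the ask, then $\Delta i=(F-A)-(F'-A')$. Hence
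$$
\Delta\Pi=2(F-A)-\Delta i\le2(I^*-i)+(I^*+i)\le4I^* . \qedhere
$$
\end{proof}

\section{Upper bounds on the market maker's gain}\label{sec:upper}

In this section, the strategy is any element of $\Cc_\infty$. We first bound the gain of one episode, and then add up the episodes.

\subsection{The gain of an episode}\label{subsec:episode}

We observe an episode from an arbitrary state, with $X=X_0$ and $\Pi=0$, up to a bounded stopping time $\tau$ that is not later than its end. We denote by $N$ the number of events observed. We set
$$
\Gamma:=(I^*)^2e^{c^*I^*},\qquad \ell:=C_0I^*,
$$
where the integer $C_0\ge12/m$ depends only on $(r,a)$ and is fixed in the proof of Proposition \ref{prop:episode}.

\begin{Lemma}\label{lem:descent}
Let $\sigma$ be the first time at which $X\le2\ell$. The maximum of $\Pi$ up to $\sigma\wedge\tau$ has expectation at most $CI^*\log(2+X_0)$.
\end{Lemma}

\begin{proof}
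Cut the time before $\sigma\wedge\tau$ into periods, a period that starts with the value $X$ lasting $\lfloor X/2\rfloor$ events. By Lemma \ref{lem:fifo}, $\Pi$ rises by at most $4I^*$ in each. For $j\ge0$, let $X^{(j)}$ be the value of $X$ at the start of period $j$, or $0$ if this period does not start. By Lemma \ref{lem:reduction}, $X^{(j+1)}$ is at most the non-negative variable $X^{(j)}+\Delta Y+4I^*$, where $\Delta Y$ is taken over the full $\lfloor X^{(j)}/2\rfloor$ events. If period $j$ starts, then $X^{(j)}>24I^*/m$, and the conditional mean of this variable is at most $(1-m/6)X^{(j)}$. Thus period $j$ starts with probability at most $\min\{1,(1-m/6)^jX_0\}$. It remains to sum over $j$.
\end{proof}

\begin{Proposition}\label{prop:episode}
For every integer $B\ge1$,
\begin{align}
\E[\Pi_\tau]&\le C\big(I^*\log(2+X_0)+\Gamma\big),\label{eq:ep1}\\
\E[\Pi_\tau]&\le C\big(I^*\log(2+L)+\Gamma\big)+\frac{4I^*}L\,\E[N],\label{eq:ep2}\\
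\E[\Pi_\tau]&\le3B+CI^*+\Big(m+\frac{CI^*}B\Big)\E[N].\label{eq:ep3}
\end{align}
\end{Proposition}

\begin{proof}
1. Let $\rho:=e^{c^*}$, and let $n_0$ be the smallest multiple of $\ell$ above $200\,\ell^2\rho^{I^*}/(1-\alpha)$. We fix $C_0$ so large that $n_0e^{-m^2\ell/8}\le1/4$ for all $I^*\ge1$. We claim that, from any state with $X\le2\ell$, the episode survives $n_0$ events with probability at most $1/2$.

Cut these events into groups of $\ell$. Since $4I^*\le m\ell/2$, Hoeffding's inequality shows that, with probability at least $3/4$, the walk $Y$ drops by at least $4I^*$ on every group. Suppose that this happens. By Lemmas \ref{lem:reduction} and \ref{lem:fifo}, a group that starts with $X\ge2\ell$ does not end with a larger $X$. Any other group ends with $X\le3\ell$. Therefore $X\le4\ell$ and $|W|<5\ell$ while the episode lasts.

Now define $\psi(0):=0$ and $\psi(j+1)-\psi(j):=(j+1)\rho^{j\wedge I^*}$. By Lemma \ref{lem:reduction}, $|W|$ increases at an event with probability at least $(1-\alpha)/2$, and at least $1/2$ if $|W|\ge I^*$. When $|W|=j\in[1,I^*]$, the drift of $\psi(|W|)$ is thus at least
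$$
\frac{1-\alpha}2(j+1)\rho^j-\frac{1+\alpha}2\,j\rho^{j-1}=\frac{1-\alpha}2\rho^j\ge\frac{1-\alpha}2 .
$$
It is at least $1/2$ when $j=0$ or $j>I^*$. By optional stopping, the expected number of events before $|W|=5\ell$ or the end of the episode is at most $2\psi(5\ell)/(1-\alpha)\le n_0/4$. The claim follows from Markov's inequality.

2. Cut the episode alternately into descents, which last until $X\le2\ell$, and trials, which last $n_0$ events. By Step 1, at most two trials start on average. A trial raises $\Pi$ by at most $n_0\le C\Gamma$, and leaves $X\le2\ell+n_0$. By Lemma \ref{lem:descent}, the next descent has expected gain at most $CI^*\log(2+2\ell+n_0)\le C\Gamma$. Applying the same lemma to the first descent gives \eqref{eq:ep1}.

3. Cut the episode into groups of $L$ events, until one of them starts with $X<2L$. Up to then, $\Pi\le4I^*(1+N/L)$ by Lemma \ref{lem:fifo}. From then on, we apply \eqref{eq:ep1}. This gives \eqref{eq:ep2}.

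4. Cut the episode into groups of $B$ events, and consider $\Phi:=(X-3B)^+$. On a group that starts with $X<2B$, it stays equal to $0$. On any other group, it rises by at most $4I^*$ plus the largest future increase of $Y$, which has a finite mean because $m>0$. At most $1+N/B$ groups start, so
$$
\E[X_\tau-X_0]\le3B+\E[\Phi_\tau-\Phi_0]\le3B+CI^*(1+\E[N]/B).
$$
By Lemma \ref{lem:reduction} and Wald's identity, $\E[\Pi_\tau]=\E[X_\tau-X_0]+m\E[N]$. This gives \eqref{eq:ep3}.
\end{proof}

\subsection{The long-run gain}

The number of episodes is not controlled by the number of events. The market maker can empty queues herself. In the two-tick book, she can also create new episodes at no cost by posting inside the spread and cancelling. The next result shows that this does not help her.

\begin{Proposition}\label{prop:transfer}
There is a constant $C$ with the following property. Let $M,\gamma\ge0$ satisfy $M+I^*\le L/C$, and suppose that $\E[\Pi_\tau]\le M+\gamma\E[N]$ for all initial states, strategies and stopping times as in Section \ref{subsec:episode}. Then
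$$
\Lambda\le\frac{\bar s\,\gamma}2+C\,\frac{M+I^*}L .
$$
In the one-tick book, the hypothesis is needed only for $L\le X_0\le3L$.
\end{Proposition}

\begin{proof}
1. Consider the two-tick book. Call it \emph{fresh} if the spread is $1$ and some queue has at least $L$ outside units, or if the spread is $2$ and both queues do. In the first case, let $R$ be the price of the opposite queue. In the second, let $R$ be the mid-price. From a fresh state, we run a \emph{stretch}, which ends when the number of events plus the number $A$ of her aggressive trades at prices other than $R$ reaches $L-1$.

During the stretch, the bid stays in $\{R-1,R\}$ and the ask in $\{R,R+1\}$. Indeed, a queue at $R\pm1$ has at least $L$ outside units at the start of the stretch or at its creation, and at most $L-1$ of them are executed. Thus only a queue at $R$ can be emptied. The spread is then $1$, and this queue alone is regenerated, at $R$ or at $R\pm1$. An order inside the spread creates a queue at $R$.

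For the same reason, no unit that she posts at $R\pm1$ during the stretch is executed. Value her inventory at the price $R$. Trades at $R$ then earn nothing, her initial orders earn at most $2I^*$, and each aggressive trade at $R\pm1$ costs $1$. The mid-price is within $1/2$ of $R$, so that, at any point of the stretch,
\begin{equation}\label{eq:stretch}
\Delta G\le3I^*-A/2 .
\end{equation}

In the one-tick book, we call fresh a state with two regenerated queues, and take for $R$ its mid-price. No queue is emptied during the stretch and every aggressive trade costs $1/2$, so \eqref{eq:stretch} holds again. The stretch ends with $L\le X\le3L$.

2. A \emph{cycle} consists of a stretch and of the episodes that follow it, up to the first regeneration that produces a fresh state. In the one-tick book, there is one such episode. In the two-tick book, each regeneration produces a fresh state with conditional probability at least $\pi\wedge(1-\pi)$, and at most one order is posted inside the spread between two regenerations. In both cases, the conditional expected number of episodes in a cycle is at most $C$. The price move at the end of an episode changes $G$ by at most $I^*$.

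Fix a horizon of $n$ events. Let $Z$ be the number of cycles that start, and $\bar A$ the sum of $A$ over their stretches. By \eqref{eq:stretch}, Lemma \ref{lem:reduction} and the hypothesis, applied conditionally at the start of each episode,
$$
\E[G]\le M'\,\E[Z]-\frac12\E[\bar A]+\frac{\bar s\,\gamma}2\,n,\qquad\text{with }M':=C(M+I^*).
$$
On the other hand, $(Z-1)(L-1)\le n+\bar A$. If $M'\le(L-1)/2$, the terms in $\bar A$ have a non-positive sum, and $\E[G]\le M'+n\big(\bar s\gamma/2+M'/(L-1)\big)$.
\end{proof}

\begin{Theorem}\label{thm:upper}
There is a constant $C$ such that, in both books, for both classes of strategies and for all $1\le I^*\le L/C$,
$$
\Lambda\le\min\Big\{\bar\Lambda+C\sqrt{I^*/L}\,,\;\;C\,\frac{I^*\log L+(I^*)^2e^{c^*I^*}}L\Big\}.
$$
\end{Theorem}

\begin{proof}
The first bound follows from Proposition \ref{prop:transfer} and \eqref{eq:ep3} with $B=\lceil\sqrt{I^*L}\,\rceil$. The second follows from Proposition \ref{prop:transfer} and \eqref{eq:ep2} when $(I^*\log L+\Gamma)/L$ is below a small constant, and from the first bound otherwise.
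\end{proof}

\section{Holding the price with a small inventory}\label{sec:hold}

We now show that the factor $e^{c^*I^*}$ of Theorem \ref{thm:upper} corresponds to an actual strategy. We set
\begin{equation}\label{eq:cbar}
\bar c:=c^*\ \text{ for the class }\Cc_\infty,\qquad \bar c:=\min\{c^*,r/4\}\ \text{ for the class }\Cc_1 .
\end{equation}

\subsection{The holding strategy}

A \emph{thin start} is a state with $x^\bk,x^\ak\le1$ and $|i|\le1$ in which the market maker has no resting order, except on a side without outside units. On such a side, she has just opened the queue inside the spread, with an order of the size of her choice.

\begin{Proposition}\label{prop:hold}
Fix one of the two classes and, if $a>0$, fix $c\in(0,\bar c)$. There is a constant $C$ such that the following holds for $I^*\ge C$. From every thin start, there are a strategy and an integrable stopping time $\theta\ge1$, counted in events, such that no queue is replaced and $X\le C$ up to $\theta$, and
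$$
\E[\theta]\ge e^{cI^*}/C\quad\text{if }a>0,\qquad \E[\theta]\ge(I^*)^2/C\quad\text{if }a=0 .
$$
If the spread is $s$, the expected gain up to $\theta$ is at least $\frac s2(m\E[\theta]-2)$.
\end{Proposition}

The difficulty lies in the class $\Cc_1$. When she is alone in a queue, she cannot renew her block without emptying the queue. She then needs a large block as a reserve, and this spoils the imbalance if it happens on the side that should be short. The strategy of Step 2 below makes this situation rare.

\begin{proof}
The last assertion follows from Lemma \ref{lem:reduction} and Wald's identity, since $X\le2$ initially. Write $W_k$ for the value of $W$ after $k$ events, so that $|W_0|\le2$. At time $k$, we call the bid \emph{heavy} and the ask \emph{light} if $W_k\le0$, and conversely if $W_k>0$. Let $H\ge2$ be an integer that does not depend on $I^*$. When $a>0$, we put
$$
\phi:=\cosh c-\alpha\,\frac{H-2}{H+2}\sinh c .
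$$
As $H\to\infty$, this tends to $\cosh c-\alpha\sinh c$, which is less than $1$ because $0<c<c^*$. Both stopping times defined below are integrable, since a run of $2I^*$ bid limit orders triggers them.

\vspace{1mm}
1. \emph{The class $\Cc_\infty$, with $a>0$.} At time $0$ and after each event, she reduces her orders to at most one unit on each side. If a queue contains an outside unit, she moves behind it with one unit and takes it by an aggressive order. Then $X=0$ and $i=-W_k$. She now increases her orders to $I^*-|W_k|$ units on the heavy side and $2$ units on the light side. She stops at the first time $\theta$ at which $|W_\theta|=I^*-H$.

This respects \eqref{eq:constraint} and empties no queue. For $k<\theta$, the imbalance is at least $(H-2)/(H+2)$ in favor of the heavy side. Hence the conditional mean of $e^{c|W_{k+1}|}$ is at most $\phi\,e^{c|W_k|}+e^c$. Choosing $H$ such that $\phi<1$, we obtain
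\begin{equation}\label{eq:moment}
\sup_{k\ge0}\E\big[e^{c|W_k|}\1_{\{k\le\theta\}}\big]\le C .
\end{equation}
It follows that $\P[\theta=k]\le Ce^{-cI^*}$ for all $k$, and therefore that $\E[\theta]\ge e^{cI^*}/C$.

\vspace{1mm}
2. \emph{A strategy in $\Cc_1$.} Let $R_k:=I^*-|W_k|-2H$. On a given side, write $x$ for the number of outside units. The side is \emph{covered} if $x\ge2$, or if $x=1$ and this unit is behind her block. At time $k\ge0$, she first cuts to $R_k$ any larger block. She then does the following on each side, in this order.
\begin{enumerate}[(a)]
\item If $x=H+1$, she cancels her block and takes one unit by an aggressive order.
\item If she has no block, she posts one of size $H$.
\item If the side is light and covered, she cuts her block to $H$ if it is larger. In all other cases, she replaces it by a new block of size $R_k$ if $x\ge1$, and leaves it in place if $x=0$.
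\end{enumerate}
Let $J:=I^*-2H-H^2$. She stops at the first time $\theta=k$ for which there are a side and a time $j\le k$ such that
\begin{equation}\label{eq:stop}
|W_j|+k-j\ge J\quad\text{and no outside limit order arrives on this side in }(j,k] .
\end{equation}
Taking $j=k$ shows that $R_k>H^2$ for $k<\theta$. Since $x\le H+1$, we have $|i|\le|W_k|+H+1$, so \eqref{eq:constraint} is respected.

She cancels a whole block only when $x\ge1$. A side that is covered just before an event still has $x\ge1$ after it. Consequently, if $x=0$ at time $k$, the block on this side was posted with size $R_j$ at a time $j$ since which no outside limit order has arrived there. An event executes at most one unit and lowers $R$ by at most one, so this block has size at least $R_j-(k-j)$. For $k<\theta$, this exceeds $H^2$. Thus each queue has at least two units before every event up to $\theta$, and none is emptied.

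Moreover, for $k<\theta$, the heavy queue has more than $H^2$ units once she has acted. If the light side is covered, it has at most $2H$ units. The imbalance is then at least $(H-2)/(H+2)$ in favor of the heavy side.

\vspace{1mm}
3. \emph{The light side is usually covered.} Let $H$ be large and $h:=\lfloor\sqrt H\rfloor$. Call a time $t\ge H$ \emph{regular} if at least one ask limit order arrives in $(t-h,t]$ and more than $h$ arrive in $(t-H,t-h]$. We claim that, if $t<\theta$ is regular and the ask is light throughout $(t-h,t]$, then it is covered once she has acted at time $t$.

Suppose that it is not, so that $x^\ak\le1$ at time $t$. Let $t_1\in(t-h,t]$ be the last arrival of an ask limit order. Rule (a) was not applied at $t_1$, since otherwise $x^\ak\ge H-h\ge2$ at time $t$. The new unit is therefore behind her block. The side stays covered, and the block is not replaced, until the block is fully executed. This must happen at a time $t_2\in(t_1,t]$, at which $x^\ak\le1+t-t_2\le h$.

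The block was posted with at least $H$ units and was never cut below $H$. It was thus posted no later than $t_2-H\le t-H$. All the ask limit orders of $(t-H,t-h]$ are behind it, and are still present at $t_2$. There are more than $h$ of them, which is a contradiction.

\vspace{1mm}
4. \emph{The bound \eqref{eq:moment} in $\Cc_1$, with $a>0$.} Fix $j<k$, and let $E_{j,k}$ be the event that $k\le\theta$ and $W<0$ on $(j,k]$. On this event, the ask is light on $(j,k]$. Define $f_t$ to be $e^c$, $e^{-c}$ or $\cosh c-a\frac{H-2}{H+2}\sinh c$, according as event $t$ is an ask limit order, a bid limit order or a market order. Then $\E[f_t]=\phi$ and $f_t\ge e^{-c}$.

Condition on the kinds of all the events and on the past up to a time $t<\theta$. If the ask is light and covered, the conditional mean of $e^{c(W_t-W_{t+1})}$ is at most $f_{t+1}$. In any case, it is at most $e^{2c}f_{t+1}$. Let $B_1$ and $B_2$ count the times in $[j+H,k)$ that fail the first and the second condition of regularity. They depend only on the kinds of the events in $(j,k]$. By Step 3 and successive conditioning,
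\begin{equation}\label{eq:tilt}
\E\big[e^{c(W_j-W_k)}\1_{E_{j,k}}\big]\le\E\Big[e^{2c(H+B_1+B_2)}\prod_{t=j+1}^kf_t\Big]=e^{2cH}\phi^{k-j}\,\tilde\E\big[e^{2c(B_1+B_2)}\big].
\end{equation}
Under $\tilde\E$, the kinds are independent and their law is tilted by $f/\phi$. In particular, an ask limit order has probability $re^c/\phi\ge r$.

Let $g_1,g_2,\dots$ be the waiting times between ask limit orders, starting from $j$. They are independent and geometric, and $B_1\le\sum_{l\le k-j}(g_l-h)^+$. Hence
$$
\tilde\E\big[e^{4cB_1}\big]\le\Big(1+\sum_{l\ge1}e^{4cl-r(h+l-1)}\Big)^{k-j}.
$$
A given time fails the second condition with probability at most $H^he^{-r(H-2h)}$. These failures are independent along each residue class modulo $H$. H\"older's inequality over the $H$ classes gives
$$
\tilde\E\big[e^{4cB_2}\big]\le\Big(1+e^{4cH}H^he^{-r(H-2h)}\Big)^{k-j}.
$$
Since $4c<r$, both parentheses tend to $1$ as $H\to\infty$. By the Cauchy--Schwarz inequality, we can fix $H$ so that \eqref{eq:tilt} is at most $e^{2cH}\phi_1^{\,k-j}$, for some $\phi_1<1$. The same holds for the positive excursions of $W$. We now decompose according to the last zero $j$ of $W$ before $k$, with $j=0$ if there is none. Since $|W_j|\le2$, summing over $j$ yields \eqref{eq:moment}.

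\vspace{1mm}
5. \emph{Conclusion.} If $a>0$, it follows from \eqref{eq:stop} and \eqref{eq:moment} that
$$
\P[\theta=k]\le\sum_{j\le k}2e^{-r(k-j)}\,\P\big[j\le\theta,\ |W_j|\ge J-(k-j)\big]\le Ce^{-cJ}\sum_{l\ge0}e^{(c-r)l}\le Ce^{-cI^*},
$$
and we conclude as in Step 1.

If $a=0$, we use the strategy of Step 2 with $H=2$, for both classes. Now $W$ is a simple symmetric random walk. If $\theta\le n$, then by time $n$ either $|W|$ has reached $J/2$, or some side has received no limit order during $J/2$ consecutive events. By Doob's inequality, this has probability at most $4(n+4)/J^2+2ne^{-rJ/2}$. For $n=\lfloor J^2/16\rfloor$ and $I^*$ large, this is at most $1/2$.
\end{proof}

\subsection{The critical inventory limit}

It remains to bring the book to a thin start. This costs $O(L)$, which is negligible when the holding time is much larger than $L$.

\begin{Theorem}\label{thm:threshold}
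Consider either book and either class of strategies, and recall \eqref{eq:cbar}. Let $L\to\infty$ with $I^*=o(L)$.
\begin{enumerate}[\rm (i)]
\item Let $a=0$. Then $\Lambda\to0$ if $I^*/\sqrt L\to0$, and $\Lambda\to\bar\Lambda$ if $I^*/\sqrt L\to\infty$.
\item Let $a>0$. Then $\Lambda\to0$ if $\limsup I^*/\log L<1/c^*$, and $\Lambda\to\bar\Lambda$ if $\liminf I^*/\log L>1/\bar c$.
\end{enumerate}
In particular, the threshold is $(1+o(1))\log L/c^*$ in the class $\Cc_\infty$ for every $a>0$, and in the class $\Cc_1$ when $0<c^*\le r/4$.
\end{Theorem}

\begin{proof}
Clearly $\Lambda\ge0$, and the upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, she plays the following round.

She first \emph{closes her position}: she cancels her orders and brings her inventory to $0$ by aggressive orders. This takes at most $I^*$ trades and empties at most three queues, so it costs at most $4I^*$. Both queues now have at most $L$ units. She then buys and sells one unit in turn until the two queues are regenerated together. A queue is emptied at least once every $2L$ trades. One such depletion is enough in the one-tick book, and at most $2/\pi$ are needed on average in the two-tick book. At this point, the spread is $\bar s$. After $2(L-1)$ more alternating trades, she is at a thin start. The expected cost so far is at most $CL$, and no event has occurred.

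She ends the round by playing the strategy of Proposition \ref{prop:hold} up to $\theta$. By Remark \ref{rem:rounds},
$$
\Lambda\ge\bar\Lambda-CLe^{-cI^*}\quad\text{if }a>0,\qquad \Lambda\ge\bar\Lambda-CL/(I^*)^2\quad\text{if }a=0 .
$$
In the first case, we choose $c$ close enough to $\bar c$.
\end{proof}

\begin{Remark}
In the two-tick book, the thresholds do not depend on the details of the regeneration. Let the law of a regeneration depend on the spread, the queue sizes and the last order, as allowed in \cite{BBEM}. Assume only that the new sizes lie in $[L,CL]$ and that the probability of a price move stays in a fixed compact subset of $(0,1)$. Let also an outside limit order go inside a spread of $2$ with any fixed probability. The proof of Theorem \ref{thm:upper} applies unchanged, if such an order is counted as joining its queue at the very end of the episode. For the lower bound, she trades in turn until the spread is $2$ and one queue has a single unit, and then posts inside the spread on the other side. This is a thin start with spread $1$, reached at expected cost $O(L)$. Hence Theorem \ref{thm:threshold} remains true, with $\liminf\Lambda\ge m/2$ in place of $\Lambda\to\bar\Lambda$.
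\end{Remark}

\section{The gain below the threshold}\label{sec:below}

Throughout this section, we assume that $a>0$ and that $\bar c=c^*$. In other words, the class is $\Cc_\infty$, or it is $\Cc_1$ and $c^*\le r/4$. We let $L\to\infty$ with
\begin{equation}\label{eq:xi}
c^*I^*/\log L\to\xi\in(0,1].
\end{equation}
Then $\Gamma=L^{\xi+o(1)}$. For every $y<\xi$, Proposition \ref{prop:hold} provides a holding strategy with $\E[\theta]/L^y\to\infty$. When $\xi<1$, it no longer pays to buy up two deep queues, and she has to wait for a cheaper opportunity.

\subsection{The two-tick book}

Here a thin start is available at no cost, because an order inside the spread hides the long queue.

\begin{Theorem}\label{thm:two}
In the two-tick book, if $a>0$, $\bar c=c^*$ and \eqref{eq:xi} holds, then $\Lambda=L^{-(1-\xi)+o(1)}$.
\end{Theorem}

\begin{proof}
The upper bound is given by Theorem \ref{thm:upper}. For the lower bound, she starts a round by closing her position, at a cost of at most $4I^*$. She waits until the spread is $2$ and one queue has a single unit. She then posts inside the spread on the other side, and plays the holding strategy.

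While she waits, $X$ starts from at most $2L$ and has drift $-m$. Queues are regenerated only while the spread is $1$, which happens at most $1/\pi$ times on average and adds $L$ units each time. The expected waiting time is thus at most $(2+1/\pi)L/m$. The ratio in Remark \ref{rem:rounds} is at least
$$
\frac{m\E[\theta]/2-1-4I^*}{\E[\theta]+CL},
$$
which exceeds $L^{y-1}$ for every $y\in(0,\xi)$ and $L$ large.
\end{proof}

\subsection{The one-tick book}

Here both queues have to become short at the same time. This is a rare event, because the imbalance rule amplifies any difference between them. We estimate its probability with a family of test functions for the operator
$$
\Ac:=-m\,\partial_z+\alpha\,\frac wz\,\partial_w+\frac12\,\partial^2_{ww},
$$
which approximates the generator of $(X,W)$ when the market maker is absent. For $\nu'>0$ and an integer $p$ with $|p|\ge4$, set
$$
\beta:=\frac{2m\nu}{2p+3},\qquad \omega:=\Big(1+\beta\,\frac{w^2}z\Big)^+,\qquad V(z,w):=z^{-\nu'}\omega^{-p}.
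$$
Where $\omega>0$, and with $\chi:=1-1/\omega$, differentiation gives
$$
\frac{z\,\Ac V}V=m\nu'-(m+2\alpha)p\chi-p\beta(1-\chi)+2p(p+1)\beta\chi(1-\chi).
$$
Since $m+2\alpha=2m\nu=(2p+3)\beta$, the terms that are linear in $\chi$ cancel:
\begin{equation}\label{eq:AV}
\frac{z\,\Ac V}V=m\Big(\nu'-\frac{2p}{2p+3}\,\nu\Big)-2p(p+1)\beta\chi^2 .
\end{equation}
A large positive $p$ will give the upper bound, and a large negative $p$ the lower bound.

\begin{Proposition}\label{prop:rare}
Let $a>0$ and let \eqref{eq:xi} hold with $\xi<1$. In the setting of Section \ref{subsec:episode}, uniformly over the initial states with $L\le X_0\le3L$, the strategies and the stopping times,
$$
\E[\Pi_\tau]\le L^{o(1)}\big(1+L^{\xi-\nu(1-\xi)}\big).
$$
\end{Proposition}

\begin{proof}
Fix $\xi<y<y'<1$ and $\nu'\in(0,\nu)$, and put $K:=\lceil L^y\rceil$ and $K':=\lceil L^{y'}\rceil$.

1. Let $\zeta$ be the minimum of $\tau$ and of the first time at which $X\le2\ell$ or $|\Pi|=K$. We apply \eqref{eq:ep1} from $\zeta$ on. Since $C\Gamma\le K$ for $L$ large,
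$$
\E[\Pi_\tau]\le\E\big[\Pi_\zeta+K\1_{\{\zeta<\tau\}}\big]+CI^*\,\E[\log(2+X_\zeta)] .
$$
The variable in the first expectation is at most $2\Pi_\zeta^++K\1_{\{X_\zeta\le2\ell\}}$. By Lemma \ref{lem:descent}, $\E[\Pi_\zeta^+]\le CI^*\log L$. By Lemma \ref{lem:reduction} and Wald's identity, $\E[X_\zeta]\le3L+K$. Therefore
\begin{equation}\label{eq:split}
\E[\Pi_\tau]\le C\log^2L+K\,\P[X_\zeta\le2\ell].
\end{equation}

2. The process $\bar X:=X-\Pi$ has the increments of $Y$, and $|X-\bar X|\le K$ up to $\zeta$. Let $\zeta'$ be the first time at which $\bar X=K'$. On $\{X_\zeta\le2\ell\}$, we have $\zeta'<\zeta$.

Choose $p>0$ so large that $\nu'<2p\nu/(2p+3)$. By \eqref{eq:AV}, $\Ac V\le-V/(Cz)$. We also have $|\partial_z^j\partial_w^kV|\le CVz^{-j-k/2}$ for $j+k\le3$, and $|w\,\partial_wV|\le CV$. Before $\zeta\wedge\zeta'$, \eqref{eq:imb} gives $\Imb=(1+o(1))(W+O(I^*))/\bar X$, uniformly. By Taylor's formula, the drift of $V(\bar X,W)$ at an event is
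$$
\Ac V+\frac V{\bar X}\Big(o(1)+O\big(I^*/\sqrt{K'}\big)\Big),
$$
which is negative for $L$ large. The orders of the market maker change neither $\bar X$ nor $W$. Thus $V(\bar X,W)$ is a supermartingale up to $\zeta\wedge\zeta'$, with initial value at most $L^{-\nu'}$. It follows that
\begin{equation}\label{eq:smallball}
\P\big[\zeta'<\zeta,\ |W_{\zeta'}|\le\sqrt{K'}\log L\big]\le(K'/L)^{\nu'}(1+\beta\log^2L)^p .
\end{equation}

3. Suppose now that $\zeta'<\zeta$ and $|W_{\zeta'}|>\sqrt{K'}\log L$, and let $n_1:=\lceil4K'/m\rceil$. Since $\bar X\ge-K$ up to $\zeta$, Hoeffding's inequality shows that more than $n_1$ events separate $\zeta'$ from $\zeta$ with probability at most $e^{-K'/C}$. If $X_\zeta\le2\ell$, then $|W_\zeta|\le2\ell+I^*$. But $|W|$ is a submartingale with unit steps as long as it is at least $I^*$. By Azuma's maximal inequality, it falls to $2\ell+I^*$ within $n_1$ events with probability at most $e^{-(\log L)^2/C}$.

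Both probabilities are smaller than any power of $L$. By \eqref{eq:split} and \eqref{eq:smallball}, $\E[\Pi_\tau]\le L^{o(1)}(1+L^{y-\nu'(1-y')})$. It remains to let $y,y'\downarrow\xi$ and $\nu'\uparrow\nu$.
\end{proof}

The next result shows that the opportunity does occur with the corresponding probability.

\begin{Proposition}\label{prop:chance}
Fix $y\in(0,1)$ and $\nu'>\nu$, and let $K:=\lceil L^y\rceil$. Suppose that the market maker has no inventory and no orders, and that initially $L\le X\le2L$ and $|W|=O(\log L)$. For $L$ large, a state with $W=0$ and $X\le2K$ is reached before a queue is emptied with probability at least $(K/L)^{\nu'}/C$.
\end{Proposition}

\begin{proof}
Here $\Imb=W/X$, and a queue is empty only if $|W|=X$. Take $p=-k$, with $k\ge4$ so large that $\nu'>2k\nu/(2k-3)$ and $yk/2>1+\nu'$. Then $\beta<0$, and $V=z^{-\nu'}\omega^k$ is of class $C^3$ and vanishes for $|w|\ge D\sqrt z$, where $D:=|\beta|^{-1/2}$. In \eqref{eq:AV}, the constant term and the coefficient of $\chi^2=(1-\omega)^2/\omega^2$ are now positive, so $\Ac V\ge z^{-\nu'-1}\omega^{k-2}/C$. By Taylor's formula, the drift of $V(X,W)$ at a point where $\omega>0$ and $z\ge K$ is at least
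$$
\frac1C\,z^{-\nu'-1}\omega^{k-2}-Cz^{-\nu'-3/2}\big(\omega+z^{-1/2}\big)^{k-3}\ge-C'z^{-\nu'-k/2},
$$
for a constant $C'$. Indeed, the first term dominates as soon as $\omega\sqrt z$ exceeds a large constant.

Stop when $X=K$ or $\omega=0$. No queue is emptied before, and this takes at most $2L/m$ events on average. By optional stopping and the choice of $k$,
$$
K^{-\nu'}\,\P\big[\text{we stop with }X=K\text{ and }|W|<D\sqrt K\big]\ge\frac{L^{-\nu'}}C-CLK^{-k/2}\ge\frac{L^{-\nu'}}{2C}.
$$

During the next $\lfloor K/2\rfloor$ events, $K/2\le X\le2K$. As long as $0<|W|\le2D\sqrt K$, no queue is empty and $|W|$ increases with probability at most $1/2+C/\sqrt K$. It is thus dominated by a random walk with this bias, started from $\lceil D\sqrt K\rceil$. By Donsker's theorem, this walk reaches $0$ before $2D\sqrt K$ and within $\lfloor K/2\rfloor$ steps with a probability that is bounded away from zero.
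\end{proof}

\begin{Theorem}\label{thm:one}
In the one-tick book, if $a>0$, $\bar c=c^*$ and \eqref{eq:xi} holds, then
$$
\Lambda=L^{-\min\{1,\,(1+\nu)(1-\xi)\}+o(1)} .
$$
\end{Theorem}

\begin{proof}
The upper bound follows from Propositions \ref{prop:transfer} and \ref{prop:rare} if $\xi<1$, and from Theorem \ref{thm:upper} if $\xi=1$. For the lower bound, we use two strategies, whose rounds are the episodes.

1. We first show that $\Lambda\ge1/(CL)$. She buys one unit and waits for the first regeneration. From then on, her inventory is $\pm1$ and she posts nothing. When she is long and the bid queue falls to two units, she sells two units. This costs $1$ and leaves her short, and the price then falls by one tick, so her net gain is $0$. She acts symmetrically when she is short. If the other queue is emptied first, she gains $1$. By symmetry, that queue is the first to reach two units with probability $1/2$, and the next two events then empty it with probability at least $1/16$. An episode lasts at most $2L/m$ events on average. Hence $\Lambda\ge m/(64L)$.

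2. Assume now that $(1+\nu)(1-\xi)<1$. Choose $y\in(0,\xi)$ and $\nu'>\nu$ such that $\delta:=y-\nu'(1-y)>0$, and let $K:=\lceil L^y\rceil$. At the start of an episode, she brings her inventory to $0$, at a cost of at most $I^*/2$. She then waits. If a state with $W=0$ and $X\le2K$ occurs, the two queues are equal. She reduces both to one unit by alternating trades, at a cost of at most $K$, and plays the holding strategy. She then cancels her orders and trades in turn until a queue is emptied. This last operation, with the price move, costs at most $C+I^*$.

Let $P$ be the probability that the opportunity occurs. By Proposition \ref{prop:chance}, and since $\E[\theta]/K\to\infty$, we have $P\,\E[\theta]\ge L^\delta$ for $L$ large. The ratio in Remark \ref{rem:rounds} is at least
$$
\frac{P\,(m\E[\theta]/2-K-C)-2I^*}{2L/m+P\,\E[\theta]}\ge\frac m4\cdot\frac{P\,\E[\theta]}{2L/m+P\,\E[\theta]}\ge\frac{L^{\delta-1}}C .
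$$
Finally, $\delta-1\to-(1+\nu)(1-\xi)$ as $y\uparrow\xi$ and $\nu'\downarrow\nu$.
\end{proof}

\begin{Remark}
The one-tick book thus has a second threshold, at $\xi=\nu/(1+\nu)$. Below it, the optimal gain has the same exponent as that of a trader with an inventory of one unit. Between this threshold and $\xi=1$, the exponent is attained by a market maker who abstains in almost all episodes, and buys up both queues in the rare episodes where they are short together. Comparison with Theorem \ref{thm:two} shows that the two-tick mechanism multiplies her gain by a positive power of $L$ for every $\xi\in(0,1)$.
\end{Remark}

\section{Conclusion}

For a family of deep order books with unit outside orders, we have determined the inventory limit that a risk-neutral market maker needs to collect a non-vanishing part of the flow. The imbalance rule lowers it from the square root of the depth to its logarithm, and no strategy lowers its order further. In these books, a small ratio of inventory to depth is therefore no reason to neglect the agent's effect on the flow: the behavior observed in \cite{BBEM} remains profitable at depths that are exponential in her inventory limit.

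Three questions are left open. For one block per side and $c^*>r/4$, we locate the threshold only between $\log L/c^*$ and $4\log L/r$. We have no matching lower bound on the certainty equivalent at a fixed positive risk aversion. Finally, our upper bounds use the fact that a long queue is slow to cross, so market orders proportional to the queues, as in the calibration of \cite{BBEM}, would require a different analysis.

\end{document}
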